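\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Polytopes with a few extra vertices: worst-case approximation of
  symmetric convex bodies, up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A full-dimensional polytope in $\R^r$ has at least $r+1$ vertices. We
  determine, up to logarithmic factors, how much a few more vertices help in
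  approximating a centrally symmetric convex body $B$. For $r\ge3$ and
  $1\le s\le r$, there is a polytope $P$ with at most $r+s$ vertices such
  that $P\subseteq B\subseteq(\ln r)^C(r/\sqrt s)P$, where $C$ is an absolute
  constant. The same holds with facets in place of vertices. Up to the
  logarithmic factor, this matches Tikhomirov's lower bound for the Euclidean
  ball, and it follows that the ball is the hardest symmetric body to
  approximate for every number of vertices, again up to such a factor. The
  main step is a theorem that lies between those of Auerbach and John: $B$
  contains at most $r+s$ vectors that represent each of its points with
  coefficients whose $s$ largest entries have Euclidean norm at most
  $(\ln r)^C$. For $s\le r^{2/3}$, a basis suffices. The proof starts from a
  maximum-volume frame, as in the work of Fampa and Lee on row-sparse
  generalized inverses, and removes the extra vectors by simulating random
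  rotations with a sparse change of variables. For least squares with a
  rank-$r$ matrix, the result gives, up to logarithmic factors, the
  worst-case growth in $\ell_1$-norm that is needed to express least-squares
  solutions in $r+s$ nonnegative aggregated variables.
\end{abstract}

\noindent\textbf{Keywords:} polytope approximation, Banach--Mazur distance,
Auerbach basis, maximum volume, positive spanning set, generalized inverse,
least squares.

\section{Introduction}\label{sec:intro}

Let $B\subset\R^r$ be a convex body with $B=-B$. For $k\ge r+1$, define
\[
  \rho_k(B):=\inf\{\rho:\ P\subseteq B\subseteq\rho P
  \text{ for some polytope $P$ with at most $k$ vertices}\}.
\]
Thus $\rho_k(B)$ is the total weight needed to write every point of $B$ as a
nonnegative combination of $k$ fixed points of $B$. We ask how large it can be
when $k=r+s$ is only slightly larger than $r$.

Our starting point is the work of Fampa and Lee \cite{FL} on row-sparse
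generalized inverses of a rank-$r$ matrix $A$ with columns $a_1,\ldots,a_n$.
They bound the loss from using only the variables in a set $K$ by a geometric
certificate, the least $\rho$ with
$\conv\{\pm a_j:j\le n\}\subseteq\rho\conv\{\pm a_j:j\in K\}$. They prove that
a volume maximizer with $|K|=r+s$ and $1\le s\le r$ has
$\rho=O(r/\sqrt s)$, so that a few extra variables give a large gain. These
variables are free in sign, and the polytope has up to $2(r+s)$ vertices.
Indeed, no full-dimensional symmetric polytope has fewer than $2r$. We show
that nearly the same gain is possible with $r+s$ vertices in total, if they
may be any points of the body.

Earlier work covers the following cases.
\begin{itemize}
\item \emph{Many vertices.} With $O(r)$ vertices the factor $O(\sqrt r)$ of
  John's theorem is attainable, and Barvinok \cite{Barvinok} gave bounds for
  larger $k$. In this range the worst case is
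  $\max\{1,\sqrt{r/\ln k}\}$, up to logarithmic factors in $r$.
\item \emph{Cross-polytopes.} Friedland, Naor and Youssef \cite{FNY} proved
  that $B$ is within a factor $O(r^{2/3})$ of a linear image of the
  cross-polytope. This improved the exponents $7/8$ of \cite{ST} and $5/6$ of
  \cite{Giannopoulos}; see \cite{Tikhomirov19,Friedland} for lower bounds.
\item \emph{The Euclidean ball $\Ball^r$.} Following work of Gluskin and
  Litvak \cite{GL}, Tikhomirov \cite{Tikhomirov15} proved that, for an
  absolute constant $c>0$,
  \begin{equation}\label{eq:ball}
    \rho_{r+s}(\Ball^r)\ge c\,r/\sqrt s\qquad(1\le s\le r).
  \end{equation}
  A direct sum of $s$ simplices attains this order.
\end{itemize}
For a general $B$ and $s\le r$, the best bound that we can extract from
published statements is $O(\min\{r,\,r^{3/2}/s\})$; see
Section~\ref{sec:red}. For $s\le\sqrt r$, it is no better than what a simplex
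gives. At $s=\sqrt r$, for example, it is of order $r$,
while~\eqref{eq:ball} is of order $r^{3/4}$.

\medskip\noindent\textbf{Contribution.} Let $r\ge3$ and $1\le s\le r$.
\begin{enumerate}
\item A \emph{guarantee} (Theorem~\ref{thm:main}): every symmetric convex body
  satisfies $\rho_{r+s}(B)\le(\ln r)^C\,r/\sqrt s$. By~\eqref{eq:ball}, only
  the logarithmic factor can be improved.
\item \emph{Flat representations} (Theorem~\ref{thm:flat}): $B$ contains at
  most $r+s$ vectors that represent every point of $B$, linearly, with
  coefficients whose $s$ largest entries have Euclidean norm at most
  $(\ln r)^C$. For $s\le r^{2/3}$, the vectors can be taken to form a basis.
  Apart from the logarithm, the case $s=1$ is Auerbach's lemma, and the case
  $s=r$ is a sparse form of John's theorem.
\item \emph{Extremality of the ball} (Corollary~\ref{cor:ball}):
  $\rho_k(B)\le(\ln r)^C\rho_k(\Ball^r)$ for every symmetric $B$ and every
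  $k\ge r+1$.
\item \emph{Least squares} (Corollary~\ref{cor:ls}): with $r+s$ nonnegative
  aggregated variables, the worst-case growth in the $\ell_1$-norm of a
  least-squares solution is $r/\sqrt s$, up to logarithmic factors.
  Aggregation is necessary: selecting columns of $A$ does not suffice
  (Example~\ref{ex:select}).
\end{enumerate}
The exponent $C$ that our proof gives is large, and we do not optimize it.

The difficulty is that nonnegativity makes large coefficients expensive, while
the volume argument bounds only the largest coefficient and the Euclidean
norm. We would like to start with many extra vectors and remove them by
imposing uniformly random linear constraints on the coefficients, because the
resulting corrections are spread evenly. However, eliminating variables
through dense constraints produces vectors far outside $B$. We use instead
random orthogonal matrices that are products of few sparse factors. The
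partial products are stored in spare coefficients, by a change of variables
whose inverse is sparse. Each constraint then amounts to deleting one vector.
The process either reaches $r+s$ vectors or stops because the set of
coefficient vectors has large Gaussian width. In the second case, the large
width allows all the remaining extra vectors to be removed at once.

\medskip\noindent\textbf{What is inherited and what is new.}
Lemma~\ref{lem:vol} is the leverage bound of \cite[Lemma~9]{MSTX}, as used in
\cite[Section~4]{FL}. Lemma~\ref{lem:group} is the direct sum of simplices
known from the case of the ball. The matrix of Section~\ref{sec:mix} belongs
to the family of fast random transforms begun in \cite{AC}. The idea of
flattening a vector by repeated randomized transforms appears in \cite{AR},
the splitting into large and small entries in \cite{KW}, and estimates like
Lemma~\ref{lem:chain} in \cite{ORS}; we prove the versions that we need.
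Writing a matrix product as a block of the inverse of a block bidiagonal
matrix is a standard linearization. The range $k\ge4r$ of
Corollary~\ref{cor:ball} is Barvinok's tensor argument. At $s=r^{2/3}$,
Theorem~\ref{thm:flat} implies the bound of \cite{FNY} up to logarithms, and
we claim no novelty for that consequence. To our knowledge,
Theorems~\ref{thm:flat} and~\ref{thm:main}, and the elimination and folding
arguments of Sections~\ref{sec:elim} and~\ref{sec:fold}, are new.

\medskip\noindent\textbf{Notation.} We write $\norm{\cdot}_B$ for the norm with
unit ball $B$. For a matrix $X$, we write $X^\dagger$ for the Moore--Penrose
pseudoinverse, $\norm X_2$ and $\norm X_F$ for the spectral and Frobenius
norms, $\sigma_i(X)$ for the $i$-th largest singular value, and $X[S,S']$ for
a submatrix (a dot means all indices). For $c\in\R^k$ and $1\le s\le k$, let
\[
  \norm c_{(s)}:=\max_{|S|=s}\norm{c_S}_2\,.
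\]
This norm is nondecreasing in $s$, and
$\norm c_{(s)}\le\sqrt{s/j}\,\norm c_{(j)}$ for $j\le s$. The \emph{Gaussian
width} of a compact set $\mathcal A$ is
$w(\mathcal A):=\E\max_{a\in\mathcal A}\langle g,a\rangle$, with $g$ standard
Gaussian. The letter $C$ denotes absolute constants, and $a\lesssim b$ means
$a\le(\ln r)^Cb$. When $\lesssim$ appears in a hypothesis, the exponents in
the conclusion depend only on the exponent in the hypothesis.

\section{Reduction to flat representations}\label{sec:red}

\begin{lemm}[{\cite{MSTX,FL}}]\label{lem:vol}
  Let $\mathcal A\subset\R^r$ be a compact spanning set, and let $j\ge0$.
  There is a rank-$r$ matrix $R\in\R^{r\times(r+j)}$ with columns in
  $\mathcal A$ such that $\norm{R^\dagger x}_2^2\le r/(j+1)$ for all
  $x\in\mathcal A$.
\end{lemm}

\begin{proof}
  Choose the columns $v_i\in\mathcal A$ to maximize $\det(RR^\top)$. Let
  $x\in\mathcal A$, $c:=R^\dagger x$, $\alpha:=\norm c_2^2$, and
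  $h_i:=v_i^\top(RR^\top)^{-1}v_i$. Replacing $v_i$ by $x$ multiplies the
  determinant by $(1+\alpha)(1-h_i)+c_i^2$, which is therefore at most $1$.
  Summing over $i$ and using $\sum_ih_i=r$ gives $(1+\alpha)j+\alpha\le r+j$.
\end{proof}

\begin{lemm}\label{lem:group}
  Let $1\le m\le r$ and $k\le2r$. Suppose that $v_1,\ldots,v_k\in B$, and that
  every $x\in B$ equals $\sum_ic_iv_i$ for some $c$ with
  $\norm c_{(m)}\le\kappa$. Then $\rho_{k+m}(B)\le9\kappa r/\sqrt m$.
\end{lemm}

\begin{proof}
  Partition the indices into $m$ nonempty groups of size at most $3r/m$. For
  each group $S$, put $u_S:=-|S|^{-1}\sum_{i\in S}v_i\in B$. Let $P$ be the
  convex hull of the $v_i$ and the $u_S$; it contains $0$. With
  $t_S:=\max_{i\in S}|c_i|$,
  \[
    x=\sum_S\Big(\sum_{i\in S}(c_i+t_S)v_i+|S|\,t_S\,u_S\Big).
  \]
  The weights are nonnegative, and their sum is at most
  $(9r/m)\sum_St_S\le(9r/\sqrt m)\norm c_{(m)}$.
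\end{proof}

An Auerbach basis and $m=1$ give $\rho_{r+1}(B)=O(r)$. Lemma~\ref{lem:vol}
with $j$ and $m$ about $s/2$ gives $\kappa=O(\sqrt{r/s})$, and hence
$\rho_{r+s}(B)=O(r^{3/2}/s)$. The next theorem replaces $\sqrt{r/s}$ by a
power of $\ln r$.

\begin{theo}\label{thm:flat}
  Let $r\ge3$ and $1\le s\le r$, and let $B\subset\R^r$ be a convex body with
  $B=-B$. There is a rank-$r$ matrix $R\in\R^{r\times k}$ with $k\le r+s$ and
  with columns in $B$ such that
  \[
    \norm{R^\dagger x}_{(s)}\le(\ln r)^C\qquad\text{for all }x\in B.
  \]
  If $s\le r^{2/3}$, then one can take $k=r$.
\end{theo}

\begin{theo}\label{thm:main}
  Under the same assumptions,
  \[
    \rho_{r+s}(B)\le(\ln r)^C\,\frac r{\sqrt s}\,.
  \]
  The same bound holds for polytopes with at most $r+s$ facets.
\end{theo}

\begin{proof}
  Let $m:=\max\{1,\lfloor s/2\rfloor\}\ge s/3$. Theorem~\ref{thm:flat}, with
  $m$ in place of $s$, gives $k\le r+s-m$ vectors; for $s=1$ this uses its last
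  assertion. Now apply Lemma~\ref{lem:group}. For facets, apply the result to
  the polar of $B$ and take polars.
\end{proof}

Sections~\ref{sec:mix}--\ref{sec:fold} prove Theorem~\ref{thm:flat}. For
bounded $r$, it follows from Lemma~\ref{lem:vol} with $j=0$. So in those
sections \emph{we assume that $r$ is sufficiently large}, and we put
\[
  L:=(\ln r)^3 .
\]
Besides standard Gaussian and subgaussian tail bounds, we use the following
known facts.
\begin{enumerate}
\item[(T1)] \emph{Row selection.} If $V\in\R^{k\times d}$ has orthonormal
  columns and $1\le m\le k$, then some $S$ with $|S|=m$ has
  $\sigma_{\min\{m,d\}}(V[S,\cdot\,])\ge|\sqrt m-\sqrt d|/(2\sqrt k)$. See
  \cite{SS} for $m<d$ and \cite[Theorem~3.5]{AB} for $m>d$.
\item[(T2)] \emph{Restricted isometry} \cite[Section~3]{RV}. Let $\mathcal H$
  be a symmetric orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$, and
  let $D$ be diagonal with independent uniform signs. Then
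  $\E\max_{|S|\le m}\norm{(\mathcal HD\mathcal H)[S,S]}_2\le
  C\sqrt{m/N}\,(\ln N)^2$.
\item[(T3)] \emph{Talagrand's inequality} \cite{LT}. If a seminorm $f$
  satisfies $f\le\sigma\norm{\cdot}_2$, and $\varepsilon$ is a uniform sign
  vector, then for $h\ge1$ we have
  $|f(\varepsilon)-(\E f^2)^{1/2}|\le C\sigma\sqrt h$ with probability at least
  $1-e^{-h}/3$.
\item[(T4)] \emph{Sudakov's inequality and comparison} \cite{LT}. A compact
  set $\mathcal A$ has a Euclidean $\eta$-net of at most
  $\exp(Cw(\mathcal A)^2/\eta^2)$ of its points. Also,
  $w(X\mathcal A)\le\norm X_2\,w(\mathcal A)$ for every matrix $X$.
\item[(T5)] \emph{Pisier's inequality} \cite[Chapter~2]{Pisier}. If $g$ is a
  standard Gaussian vector, $x(g)\in B$ is measurable, and
  $H:=\E\,x(g)g^\top$, then $\E\norm{Hg}_B\le C\ln r$.
\item[(T6)] \emph{Sparse nets.} For $1\le m\le k$, there is a set
  $\mathcal N_m$ of at most $(5k)^m$ unit vectors in $\R^k$ such that
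  $\norm c_{(m)}\le2\max_{y\in\mathcal N_m}\langle y,c\rangle$ for all $c$.
  (Take a $\frac12$-net of the unit sphere of each coordinate subspace of
  dimension $m$.)
\end{enumerate}

\section{A random rotation with few sparse factors}\label{sec:mix}

Call an orthogonal matrix \emph{sparse} if each of its columns has at most two
nonzero entries. The next lemma gives a short product of sparse matrices that
acts on a fixed vector almost as a uniformly random rotation does. We will need
both the exact leading term and the exponentially small failure probability.

\begin{lemm}\label{lem:mix}
  Let $N=2^\nu$ with $\sqrt r\le N\le r$. There are $p\le L$ and random sparse
  orthogonal $N\times N$ matrices $O_1,\ldots,O_p$ such that
  $\Omega:=O_p\cdots O_1$ has the following property. For every orthogonal
  projector $Q$ of rank $j$, every unit vector $u$, and every $h\ge1$,
  \begin{equation}\label{eq:mix}
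    \Pr\Big(\big|\norm{Q\Omega u}_2-\sqrt{j/N}\,\big|>L\sqrt{h/N}\Big)
    \le e^{-h}.
  \end{equation}
  The same holds with $\Omega^\top$ in place of $\Omega$.
\end{lemm}

\begin{proof}
  \emph{Construction.} Let $\mathcal H$ be the normalized Sylvester--Hadamard
  matrix of order $N$. It is a Kronecker power of a $2\times2$ orthogonal
  matrix, and hence a product of $\nu$ sparse matrices. By (T2), there are an
  integer $a\ge N/(C\nu^4)$ and a fixed diagonal sign matrix $D_0$ such that the
  symmetric orthogonal matrix $U:=\mathcal HD_0\mathcal H$ satisfies
  $\norm{U[S',S]}_2\le\frac12$ whenever $|S|,|S'|\le a$. With independent
  random diagonal sign matrices, put
  \[
    \Omega:=D''\mathcal HD'\,(UD_\nu)\cdots(UD_1)\,\mathcal HD'''.
  \]
  Absorbing the signs into adjacent factors gives $p=\nu(2\nu+2)\le L$. The
  matrices $\Omega$ and $\Omega^\top$ have the same distribution. We may assume
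  $h\le N$, since otherwise~\eqref{eq:mix} is trivial.

  \emph{Flattening.} Condition on $D'''$, and let $u_1:=\mathcal HD'''u$. Split
  $u_l=u_l'+u_l''$, where $u_l'$ consists of the $a$ entries of largest
  absolute value, and put $u_{l+1}:=UD_lu_l'$. By the choice of $U$,
  $\norm{u_{l+1}'}_2\le\frac12\norm{u_l'}_2$. Hence
  $\norm{u_l'}_2\le2^{1-l}$ and $\norm{u_l''}_\infty\le2^{1-l}/\sqrt a$.
  Moreover,
  \[
    v:=(UD_\nu)\cdots(UD_1)u_1
    =u_{\nu+1}+\sum_{l=1}^\nu(UD_\nu)\cdots(UD_{l+1})\,UD_lu_l'',
    \qquad\norm{u_{\nu+1}}_2\le2/N.
  \]
  Fix a unit vector $y$. The vector $u_l''$ does not depend on $D_l$. So,
  conditionally on the other sign matrices, the inner product of $y$ with the
  $l$-th summand is a Rademacher sum of variance at most $4^{1-l}/a$. By the
  triangle inequality, $\langle y,v\rangle$ has subgaussian norm at most
  $C/\sqrt a$. Let $m:=\lceil h\rceil$. By (T6) and a union bound, with
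  probability at least $1-e^{-h}/3$,
  \[
    \norm v_{(m)}\le\eta\sqrt m,\qquad\text{where }\eta:=C\nu^{5/2}/\sqrt N.
  \]
  On this event, $v=v'+v''$ with $\norm{v'}_2\le\eta\sqrt m$,
  $\norm{v''}_\infty\le\eta$, and $\norm{v''}_2\le1$.

  \emph{Concentration.} Condition on such a $v$. As a function of the diagonal
  of $D'$, the seminorm $\norm{QD''\mathcal HD'v''}_2$ satisfies (T3) with
  $\sigma=\eta$, and its root mean square is
  $\norm{QD''\mathcal H\diag(v'')}_F$. Every row of $\mathcal H\diag(v'')$ has
  norm $\norm{v''}_2/\sqrt N$. So, as a function of the diagonal of $D''$, this
  Frobenius norm satisfies (T3) with $\sigma=1/\sqrt N$, and its root mean
  square is $\sqrt{j/N}\,\norm{v''}_2$. Apply (T3) twice and account for $v'$.
  With total probability at least $1-e^{-h}$, the deviation in~\eqref{eq:mix}
  is at most $C\eta\sqrt h\le L\sqrt{h/N}$.
\end{proof}

\begin{lemm}\label{lem:chain}
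  Let $\Omega$ be as in Lemma~\ref{lem:mix}, and let $Q$ be an orthogonal
  projector of rank $q\ge1$. Let $\mathcal A=-\mathcal A\subset\R^N$ be
  compact, with $\varrho:=\max_{a\in\mathcal A}\norm a_2$. With probability at
  least $1-1/r$,
  \[
    \max_{a\in\mathcal A}\norm{Q\Omega a}_2
    \le(1+4L^{-2})\,\varrho\sqrt{q/N}+L^4w(\mathcal A)/\sqrt N.
  \]
\end{lemm}

\begin{proof}
  Assume $\varrho>0$, and write $w:=w(\mathcal A)\ge\varrho/2$. For
  $0\le l\le\nu$, let $\eta_l:=2^{-l}L^{-2}\varrho$, and let $\mathcal A_l$ be
  an $\eta_l$-net given by (T4). Apply~\eqref{eq:mix}, with $h=Lw^2/\eta_l^2$,
  to the points of $\mathcal A_0$ for $l=0$, and to the points of
  $\mathcal A_l-\mathcal A_{l-1}$ for $l\ge1$. The total failure probability is
  at most $\sum_l\exp(-(L-2C)w^2/\eta_l^2)\le1/r$.

  For $a\in\mathcal A$, let $a_l\in\mathcal A_l$ be nearest to $a$. Then
  $\norm{a_l-a_{l-1}}_2\le3\eta_l$ and $\norm{a-a_\nu}_2\le\eta_0/N$. Summing
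  along the chain gives
  \[
    \norm{Q\Omega a}_2\le(\varrho+3\eta_0)\sqrt{q/N}
    +L^{3/2}(L^2+3\nu)\,w/\sqrt N+\eta_0/N,
  \]
  which implies the claim.
\end{proof}

\section{Random elimination of extra vectors}\label{sec:elim}

\begin{defi}\label{def:flat}
  Let $1\le j\le r$ and $\kappa\ge1$. A rank-$r$ matrix
  $R\in\R^{r\times(r+j)}$ is a \emph{$\kappa$-flat frame with excess $j$} if
  \begin{enumerate}
  \item[(F1)] its columns lie in $\kappa B$;
  \item[(F2)] $\norm z_{(j)}\le\kappa\sqrt{j/r}\,\norm z_2$ for all
    $z\in\ker R$;
  \item[(F3)] there is a matrix $J$ such that
    $\norm{R^\dagger x}_{(j)}\le\kappa\norm{Jx}_2\le\kappa\norm x_B$ for all
    $x\in\R^r$.
  \end{enumerate}
  It is \emph{wide} if, in addition, $w(R^\dagger B)\ge\sqrt r/\kappa$.
\end{defi}

The intermediate Euclidean norm in (F3) is used only for wide frames. In this
section we prove the following.

\begin{prop}\label{prop:elim}
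  Let $\lfloor r^{2/3}\rfloor\le s\le r/(8L^{11})$. For some
  $\kappa\lesssim1$, there is a $\kappa$-flat frame with excess $j>s/2$ such
  that $j\le s$ or the frame is wide.
\end{prop}

\subsection{Constraints as deletions}\label{sec:encode}

Let $N$ be the power of two with $r/(2L^{11})<N\le r/L^{11}$. Define
\[
  j_0:=N/4>s,\qquad q_t:=\lceil L^{-8}j_t\rceil,\qquad j_{t+1}:=j_t-q_t,\qquad
  \gamma_t:=q_t/j_t,
\]
and let $T$ be the first index with $j_T\le s$. In round $t$ we will delete
$q_t$ vectors. For $t<T$, we have
\begin{equation}\label{eq:par}
  L^{-8}\le\gamma_t\le2L^{-8},\qquad\sum_{t<T}\gamma_t\le\ln(j_0/j_T)\le\ln r,
  \qquad T\le L^9,\qquad j_T>s/2.
\end{equation}

Put $k:=r+j_0$. Lemma~\ref{lem:vol} gives $R_0\in\R^{r\times k}$, with columns
in $B$, such that $\norm{R_0^\dagger x}_2\le L^6$ for $x\in B$. By (T1),
applied to an orthonormal basis of $\ker R_0$, there is a set $I_0$ of $N$
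indices such that
\[
  \norm c_2\le2\sqrt{k/j_0}\,\norm{c_{I_0}}_2\le L^6\norm{c_{I_0}}_2
  \qquad(c\in\ker R_0).
\]
So $E_0:=\{c_{I_0}:c\in\ker R_0\}\subseteq\R^N$ has dimension $j_0$. Let
$G:E_0\to\ker R_0$ be the inverse of the restriction map, extended by zero on
$E_0^\perp$. Then $\norm G_2\le L^6$.

For $0\le t<T$, take independent copies $(O_{t,1},\ldots,O_{t,p})$ of the
factors in Lemma~\ref{lem:mix}. Write $\Omega_{t,l}:=O_{t,l}\cdots O_{t,1}$ and
$\Omega_t:=\Omega_{t,p}$. Because $(Tp+1)N\le r$, we can fix sets $I_{t,l}$ of
$N$ indices each ($0\le t<T$, $1\le l\le p$), disjoint from each other and from
$I_0$. Write $c_{t,l}$ for the part of $c\in\R^k$ in $I_{t,l}$. With
$\Lambda:=L^{31}$, define a linear map $M:c\mapsto c'$ by
\[
  c'_{t,1}:=c_{t,1}+\Lambda O_{t,1}c_{I_0}\,,\qquad
  c'_{t,l}:=c_{t,l}+O_{t,l}\,c'_{t,l-1}\quad(2\le l\le p),
\]
leaving all other entries, including those in $I_0$, unchanged.

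The inverse map is $c_{t,1}=c'_{t,1}-\Lambda O_{t,1}c'_{I_0}$ and
$c_{t,l}=c'_{t,l}-O_{t,l}c'_{t,l-1}$. So every column of $M^{-1}$ has
$\ell_1$-norm at most $1+\sqrt2\Lambda T$. Consequently, the columns of
\[
  R_1:=R_0M^{-1}
\]
have $B$-norm $\lesssim1$. In the forward direction,
\begin{equation}\label{eq:forward}
  (Mc)_{t,l}=\Lambda\Omega_{t,l}c_{I_0}+\Gamma_{t,l}c,\qquad\text{where }
  \Gamma_{t,l}c:=\sum_{i=1}^lO_{t,l}\cdots O_{t,i+1}c_{t,i}\,.
\end{equation}
Thus $\norm{\Gamma_{t,l}}_2\le L$ and $\norm{\Gamma_{t,l}G}_2\le L^7$, and both
$M$ and $M^{-1}$ have spectral norm $\lesssim1$. The term $\Gamma_{t,l}c$ comes
from the original contents of the spare coefficients. The factor $\Lambda$ will
make it negligible.

The solutions of $R_1c'=x$ are exactly the vectors
\begin{equation}\label{eq:sol}
  c'=M(R_0^\dagger x+Gz),\qquad z\in E_0.
\end{equation}
Let $P_t:\R^N\to\R^{q_t}$ select the first $q_t$ coordinates, and let $S_t$ be
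the corresponding indices in $I_{t,p}$. The vector~\eqref{eq:sol} vanishes on
$S_t$ if and only if
\begin{equation}\label{eq:constraint}
  F_tz+b_t(x)=0,
\end{equation}
where
\[
  F_t:=P_t(\Omega_t+\Lambda^{-1}\Gamma_{t,p}G),\qquad
  b_t(x):=\Lambda^{-1}P_t(MR_0^\dagger x)_{t,p}\,.
\]
By~\eqref{eq:forward}, $\norm{b_t(x)}_2\le2L^6$ for $x\in B$. Put
$E_{t+1}:=E_t\cap\ker F_t$, and let $Q_t$ be the orthogonal projector onto
$E_t$. Note that $Q_t$ depends only on the rounds before $t$.

\subsection{Flatness of the null spaces}\label{sec:null}

Let $\mathcal X$ be the family consisting of $G$, all the $\Omega_{t,l}$, and
all the $\Gamma_{t,l}G$. It has $\lesssim1$ members, and each member depends on
at most one round.

\begin{lemm}\label{lem:null}
  With probability $1-o(1)$, the following hold. For $0\le t\le T$, we have
  $\dim E_t=j_t$ and
  \begin{equation}\label{eq:null}
    \norm{Xz}_{(j_t)}\le L^8\norm X_2\sqrt{j_t/N}\,\norm z_2
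    \qquad(X\in\mathcal X,\ z\in E_t).
  \end{equation}
  For $0\le t<T$,
  \begin{equation}\label{eq:sing}
    (1-2L^{-2})\sqrt{j_t/N}\le\sigma_{q_t}(F_tQ_t)\le\sigma_1(F_tQ_t)
    \le(1+2L^{-2})\sqrt{j_t/N}.
  \end{equation}
\end{lemm}

\begin{proof}
  \emph{Two events.} Condition on the rounds before $t$. Apply~\eqref{eq:mix}
  to $\Omega_t^\top$ and $Q_t$, with $h=Lq_t$, for the vectors $P_t^\top y$
  with $y$ in a $(1/r)$-net of the unit sphere of $\R^{q_t}$. Such a net exists
  with at most $(3r)^{q_t}$ points. Hence, with probability at least $1-1/r$,
  every unit $y\in\R^{q_t}$ satisfies
  \begin{equation}\label{eq:ev1}
    \big|\norm{Q_t\Omega_t^\top P_t^\top y}_2-\sqrt{\dim E_t/N}\,\big|
    \le L^{3/2}\sqrt{q_t/N}+1/r\le L^{-2}\sqrt{j_t/N}.
  \end{equation}

  Next, let $X\in\mathcal X$ and $0\le u\le T$, and let $t$ be a round on which
  $X$ does not depend and for which $j_t\ge L^{15}j_u$. Consider the vectors
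  $a=X^\top y$, with $y$ in the net $\mathcal N_{j_u}$ of (T6). There are at
  most $(10r)^{j_u}$ of them, and each $Q_ta$ is independent of round $t$.
  Apply~\eqref{eq:mix} with $h=L^{-6}q_t\ge Lj_u$. With probability at least
  $1-1/r$, all of them satisfy
  \begin{equation}\label{eq:ev2}
    \norm{P_t\Omega_tQ_ta}_2\ge(1-L^{-2})\sqrt{q_t/N}\,\norm{Q_ta}_2.
  \end{equation}
  The number of triples $(X,u,t)$ is $\lesssim1$. So~\eqref{eq:ev1}
  and~\eqref{eq:ev2} hold in all these cases with probability $1-o(1)$. The
  rest of the proof is deterministic.

  \emph{Induction.} We prove the assertions in increasing order of the index,
  together with
  \begin{equation}\label{eq:error}
    \norm{(F_t-P_t\Omega_t)Q_t}_2\le L^{-2}\sqrt{q_t/N}\qquad(t<T).
  \end{equation}
  Suppose that they hold for all $t<u$. Then $\dim E_u=j_u$, because each
  earlier $F_tQ_t$ has rank $q_t$.

  Fix $a=X^\top y$ with $y\in\mathcal N_{j_u}$, and let $t^*\le u$ be the first
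  index with $j_{t^*}<L^{15}j_u$. The matrix $Q_t-Q_{t+1}$ is the projector
  onto the row space of $F_tQ_t$. For every $t<t^*$ with at most one exception,
  \eqref{eq:sing}, \eqref{eq:ev2}, and~\eqref{eq:error} therefore give
  \[
    \norm{Q_ta}_2^2-\norm{Q_{t+1}a}_2^2
    \ge\frac{\norm{F_tQ_ta}_2^2}{\norm{F_tQ_t}_2^2}
    \ge(1-1/L)\,\gamma_t\norm{Q_ta}_2^2.
  \]
  For these $t$, we get
  $\norm{Q_{t+1}a}_2^2\le(1-\gamma_t)(1+2\gamma_t/L)\norm{Q_ta}_2^2$. For the
  exceptional $t$, we use
  $\norm{Q_{t+1}a}_2^2\le2(1-\gamma_t)\norm{Q_ta}_2^2$. Now
  $\prod_{t<t^*}(1-\gamma_t)=j_{t^*}/j_0$, and $\prod_t(1+2\gamma_t/L)\le2$
  by~\eqref{eq:par}. Hence
  \[
    \norm{Q_ua}_2^2\le\norm{Q_{t^*}a}_2^2\le\frac{4j_{t^*}}{j_0}\norm a_2^2
    \le16L^{15}\,\frac{j_u}N\,\norm X_2^2.
  \]
  For $z\in E_u$, we have $\langle y,Xz\rangle=\langle Q_ua,z\rangle$. So (T6)
  gives~\eqref{eq:null} at the index $u$.

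  If $u<T$, apply this to $X=\Gamma_{u,p}G$. Because $q_u\le j_u$,
  \[
    \norm{(F_u-P_u\Omega_u)Q_u}_2\le\Lambda^{-1}L^{15}\sqrt{j_u/N}
    \le L^{-2}\sqrt{q_u/N}.
  \]
  This is~\eqref{eq:error} at $u$. Together with~\eqref{eq:ev1}, it
  gives~\eqref{eq:sing} at $u$.
\end{proof}

\subsection{Growth of the coefficients}\label{sec:growth}

We satisfy the constraints~\eqref{eq:constraint} one round at a time, each time
by the shortest correction. Define linear maps from $\R^r$ to $E_0$ by
\[
  Z_0:=0,\qquad\Delta_tx:=-(F_tQ_t)^\dagger\big(F_tZ_tx+b_t(x)\big),\qquad
  Z_{t+1}:=Z_t+\Delta_t.
\]
Then $\Delta_tx\in E_t\cap E_{t+1}^\perp$. So $Z_tx\perp E_t$, and
$\norm{Z_{t+1}x}_2^2=\norm{Z_tx}_2^2+\norm{\Delta_tx}_2^2$.
When~\eqref{eq:sing} holds, $z=Z_tx$ satisfies the constraints of all rounds
before $t$.

The map $Z_t$ depends only on the rounds before $t$. Put
$\varrho_t:=\max_{x\in B}\norm{Z_tx}_2$. By Lemma~\ref{lem:chain}, with
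probability $1-o(1)$,
\begin{equation}\label{eq:ev3}
  \max_{x\in B}\norm{P_t\Omega_tZ_tx}_2
  \le(1+4L^{-2})\,\varrho_t\sqrt{q_t/N}+L^4w(Z_tB)/\sqrt N\qquad(t<T).
\end{equation}
Fix an outcome for which~\eqref{eq:ev3} and the conclusions of
Lemma~\ref{lem:null} hold. Let $\tau$ be the first index $t$ such that $t=T$ or
$w(Z_tB)>\sqrt N$.

\begin{lemm}\label{lem:growth}
  For all $t\le\tau$, we have $\varrho_t\le2L^{13}\sqrt{N/j_t}$.
\end{lemm}

\begin{proof}
  Let $\beta_0:=L^{13}$ and $\beta_{t+1}:=(1+\gamma_t/L)^{1/2}\beta_t$.
  By~\eqref{eq:par}, $\beta_t\le2L^{13}$. We prove by induction that
  $\varrho_t\le\beta_t\sqrt{N/j_t}$. This is clear for $t=0$. Suppose that it
  holds up to some $t<\tau$, and let $x\in B$.

  For $u<t$, we have $\Delta_ux\in E_u$ and
  $\sqrt{j_u/N}\,\norm{\Delta_ux}_2\le\sqrt{j_u/N}\,\varrho_{u+1}\le2\beta_t$.
  Because $q_t\le j_u$, \eqref{eq:null} gives
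  \[
    \Lambda^{-1}\norm{P_t\Gamma_{t,p}GZ_tx}_2
    \le\Lambda^{-1}\sum_{u<t}L^{15}\sqrt{j_u/N}\,\norm{\Delta_ux}_2
    \le2L^{-7}\beta_t.
  \]
  Combining this with~\eqref{eq:ev3} and the bound on $b_t$, we get
  \[
    \norm{F_tZ_tx+b_t(x)}_2
    \le(1+4L^{-2})\beta_t\sqrt{\gamma_t}+L^4+2L^{-7}\beta_t+2L^6
    \le(1+7L^{-2})\beta_t\sqrt{\gamma_t}\,,
  \]
  since each of the three error terms is at most
  $L^{-6}\beta_t\le L^{-2}\beta_t\sqrt{\gamma_t}$. By~\eqref{eq:sing},
  $\norm{\Delta_tx}_2^2\le(1+1/L)\gamma_t\beta_t^2N/j_t$. Therefore
  \[
    \varrho_{t+1}^2\le\Big(1+\gamma_t+\frac{\gamma_t}L\Big)\frac{\beta_t^2N}{j_t}
    \le\frac{1+\gamma_t/L}{1-\gamma_t}\cdot\frac{\beta_t^2N}{j_t}
    =\frac{\beta_{t+1}^2N}{j_{t+1}}\,.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elim}]
  Let $j:=j_\tau>s/2$. Let $R$ be $R_1$ with the columns in
  $S_0,\ldots,S_{\tau-1}$ deleted, so that it has $r+j$ columns. We identify its
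  coefficient vectors with the vectors in $\R^k$ that vanish on the deleted
  indices. By~\eqref{eq:sol} and~\eqref{eq:constraint},
  \[
    \Phi x:=M(R_0^\dagger x+GZ_\tau x)
  \]
  satisfies $R\Phi x=x$, and $\ker R=MGE_\tau$. Property (F1) was shown in
  Section~\ref{sec:encode}.

  \emph{Property (F2).} For $z\in E_t$, the vector $MGz$ equals
  $\Lambda\Omega_{u,l}z+\Gamma_{u,l}Gz$ on $I_{u,l}$, and it agrees with $Gz$
  outside these blocks. Summing~\eqref{eq:null} over the $\lesssim1$ pieces
  gives
  \begin{equation}\label{eq:MG}
    \norm{MGz}_{(j_t)}\lesssim\sqrt{j_t/N}\,\norm z_2\qquad(z\in E_t).
  \end{equation}
  Because $(MGz)_{I_0}=z$ and $r\lesssim N$, the case $t=\tau$ gives (F2).

  \emph{Property (F3).} Let $J_0x$ be the vector obtained by stacking
  $R_0^\dagger x$ and the vectors $\sqrt{j_t/N}\,\Delta_tx$ for $t<\tau$. By
  Lemma~\ref{lem:growth}, $\norm{J_0x}_2\lesssim\norm x_B$. By~\eqref{eq:MG}
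  and $j\le j_t$, we have $\norm{\Phi x}_{(j)}\lesssim\norm{J_0x}_2$. The
  difference $\Phi x-R^\dagger x$ is the orthogonal projection of $\Phi x$ onto
  $\ker R$. So, by (F2),
  \[
    \norm{\Phi x-R^\dagger x}_{(j)}\lesssim\sqrt{j/r}\,\norm{\Phi x}_2
    \le\sqrt2\,\norm{\Phi x}_{(j)}.
  \]
  Thus (F3) holds with a suitable multiple $J$ of $J_0$.

  \emph{The alternative.} If $\tau=T$, then $j\le s$. Otherwise
  $w(Z_\tau B)>\sqrt N$. The part of $R^\dagger x$ in $I_0$ is
  $(R_0^\dagger x)_{I_0}+Z_\tau x+z$ for some $z\in E_\tau$, and
  $Z_\tau x\perp z$. Also $R_0M^{-1}R^\dagger x=x$, so
  $\norm{R_0^\dagger x}_2\le\norm{M^{-1}R^\dagger x}_2$. Hence, for all $x$,
  \[
    \norm{Z_\tau x}_2\le\norm{R^\dagger x}_2+\norm{R_0^\dagger x}_2
    \lesssim\norm{R^\dagger x}_2.
  \]
  So $Z_\tau=XR^\dagger$ for some $X$ with $\norm X_2\lesssim1$. By (T4),
  $\sqrt r\lesssim w(Z_\tau B)\lesssim w(R^\dagger B)$, and the frame is wide.
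\end{proof}

\section{Folding the extra vectors into a basis}\label{sec:fold}

We now remove all extra vectors, in two situations: when the excess is at most
$r^{2/3}$, and when the frame is wide. In both, we add a low-rank perturbation
along the null space and then delete columns.

\begin{lemm}\label{lem:fold}
  Let $R\in\R^{r\times(r+q)}$ have rank $r$, and let the columns of $V$ be an
  orthonormal basis of $\ker R$. Let $|S|=q$ and $Y\in\R^{r\times q}$, and
  suppose that $\Xi:=(R^\dagger Y-V)[S,\cdot\,]$ is nonsingular. Then the
  columns of $R+YV^\top$ outside $S$ form a basis. The coordinates of $x$ in
  this basis, padded with zeros on $S$, are
  \[
    c=R^\dagger x-R^\dagger Yy+Vy,\qquad\text{where }
    y:=\Xi^{-1}(R^\dagger x)_S.
  \]
\end{lemm}

\begin{proof}
  The choice of $y$ gives $c_S=0$. Since $V^\top R^\dagger=0$, we have
  $V^\top c=y$, and so $(R+YV^\top)c=(x-Yy)+Yy=x$.
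\end{proof}

\begin{prop}\label{prop:small}
  Suppose that there is a $\kappa$-flat frame with excess $j\le r^{2/3}$, where
  $\kappa\lesssim1$. Then there is a nonsingular
  $\widetilde R\in\R^{r\times r}$, with columns in $B$, such that
  $\norm{\widetilde R^{-1}x}_{(j)}\lesssim1$ for all $x\in B$.
\end{prop}

\begin{proof}
  Let $R$ be the frame, let $V$ be as in Lemma~\ref{lem:fold}, and put
  $\delta:=\kappa\sqrt{j/r}\le\frac12$. Take any $S$ with $|S|=j$, and let
  $Y:=4\delta R[\,\cdot\,,S]$. By (F2), $V_S:=V[S,\cdot\,]$ has spectral norm at
  most $\delta$, and every row of $V$ has norm at most $\delta$.

  Because $R^\dagger R=I-VV^\top$, we have $\norm{R^\dagger Y}_2\le4\delta$ and
  $\Xi=4\delta(I-V_SV_S^\top)-V_S$. So all singular values of $\Xi$ are at
  least $2\delta$. For $x\in B$, Lemma~\ref{lem:fold} gives
  $\norm y_2\le\kappa/(2\delta)$ and
  \[
    \norm c_{(j)}\le\kappa+4\delta\norm y_2+\delta\norm y_2\le4\kappa.
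  \]
  By (F1), each column of $YV^\top$ has $B$-norm at most
  $4\delta\kappa\sqrt j\,\delta=4\kappa^3j^{3/2}/r\le4\kappa^3$. It remains to
  divide the basis by $5\kappa^3$.
\end{proof}

For larger $j$ this perturbation is too long. Large width provides another one.

\begin{prop}\label{prop:wide}
  Suppose that there is a wide $\kappa$-flat frame with excess $j\ge\sqrt r$,
  where $\kappa\lesssim1$. Then the conclusion of Proposition~\ref{prop:small}
  holds for this $j$.
\end{prop}

\begin{proof}
  Let $R$ be the frame, let $J$ be as in (F3), and put $k:=r+j\le2r$.

  \emph{A linear map from the width.} For a standard Gaussian $g\in\R^k$, let
  $x(g)\in B$ be a measurable maximizer of $\langle g,R^\dagger x\rangle$, and
  put $H:=\E\,x(g)g^\top$. Then
  $\tr(R^\dagger H)=w(R^\dagger B)\ge\sqrt r/\kappa$. The coordinates of $g$
  are orthonormal random variables, so Bessel's inequality gives
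  $\norm{XH}_F\le\max_{x\in B}\norm{Xx}_2$ for every matrix $X$. Taking for $X$
  the matrices $J$ and $R^\dagger$, and then single functionals, we get
  \begin{equation}\label{eq:H}
    \norm{JH}_F\le1,\qquad\norm{R^\dagger H}_F\le\kappa\sqrt{2r/j},\qquad
    \norm{Hu}_B\le\norm u_2\quad(u\in\R^k).
  \end{equation}

  Let $d_0:=\lfloor j/(8\kappa^4)\rfloor$. The singular values of $R^\dagger H$
  sum to at least $\sqrt r/\kappa$. By~\eqref{eq:H} and the Cauchy--Schwarz
  inequality, the first $d_0$ of them sum to at most $\sqrt r/(2\kappa)$. So
  some $d$ with $d_0<d\le k$ satisfies
  \[
    \sigma_d(R^\dagger H)\ge\frac{\sqrt r}{2\kappa(1+\ln k)\,d}\,.
  \]
  In the span of the first $d$ right singular vectors of $R^\dagger H$, choose a
  subspace $\mathcal U$ of dimension $\lceil d/2\rceil$ orthogonal to the first
  $\lfloor d/2\rfloor$ right singular vectors of $JH$. Then
  \begin{equation}\label{eq:U}
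    \norm u_2\lesssim\frac d{\sqrt r}\,\norm{R^\dagger Hu}_2,\qquad
    \norm{JHu}_2\le\sqrt{2/d}\,\norm u_2\qquad(u\in\mathcal U).
  \end{equation}
  Put $q:=\lfloor d_0/8\rfloor$. Then $q<j\lesssim q$ and
  $q\le\frac14\dim\mathcal U$.

  \emph{Reducing the excess to $q$.} Let the columns of $V_0$ be an orthonormal
  basis of $\ker R$. By (T1), some $S_0$ with $|S_0|=j-q$ has
  $\sigma_{j-q}(V_0[S_0,\cdot\,])\ge q/(4\sqrt{jk})$. Thus
  $\norm{V_0[S_0,\cdot\,]^\dagger}_2\lesssim\sqrt{r/j}$. Let $\widehat R$ be $R$
  without the columns in $S_0$. The vector
  \[
    R^\dagger x-V_0\,V_0[S_0,\cdot\,]^\dagger(R^\dagger x)_{S_0}
  \]
  represents $x$, vanishes on $S_0$, and is orthogonal to $\ker\widehat R$.
  Hence $\widehat R$ has rank $r$, and this vector is $\widehat R^\dagger x$,
  padded with zeros. By (F2) and (F3), and because $R^\dagger x$ has minimum
  norm,
  \begin{equation}\label{eq:hat}
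    \norm{\widehat R^\dagger x}_{(j)}\lesssim\norm{Jx}_2,\qquad
    \norm{\widehat R^\dagger x}_2\ge\norm{R^\dagger x}_2\qquad(x\in\R^r).
  \end{equation}
  Let the $q$ columns of $V$ be an orthonormal basis of $\ker\widehat R$. By
  (F2), its rows $v_i^\top$ satisfy $\norm{v_i}_2\le\kappa\sqrt{j/r}$.

  \emph{The perturbation.} By~\eqref{eq:U} and~\eqref{eq:hat}, the subspace
  $\widehat R^\dagger H\mathcal U$ has dimension $\lceil d/2\rceil\ge4q$. Apply
  (T1) to an orthonormal basis of it. We obtain a set $S$ with $|S|=q$ such
  that every $y\in\R^S$ extends, linearly in $y$, to a vector of this subspace
  with norm at most $8\sqrt{r/d}\,\norm y_2$. By~\eqref{eq:U}
  and~\eqref{eq:hat} again, there is a linear map $\Theta:\R^q\to\mathcal U$
  such that
  \[
    (\widehat R^\dagger H\Theta)[S,\cdot\,]=I_q,\qquad
    \norm\Theta_2\lesssim\sqrt d,\qquad\norm{JH\Theta}_2\lesssim1.
  \]
  Let $O$ be any orthogonal $q\times q$ matrix, and apply Lemma~\ref{lem:fold}
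  to $\widehat R$ with $Y:=2H\Theta O$. All singular values of
  $\Xi=2O-V[S,\cdot\,]$ are at least $1$. For $x\in B$, \eqref{eq:hat} now gives
  $\norm y_2\lesssim1$ and
  \[
    \norm c_{(j)}\lesssim\norm{Jx}_2+\norm{JYy}_2+\norm y_2\lesssim1.
  \]

  \emph{The lengths of the new columns.} Choose $O$ uniformly at random. Then
  $Ov_i$ has the distribution of $\norm{v_i}_2\,g'/\norm{g'}_2$, with $g'$
  standard Gaussian in $\R^q$. Writing $B^\circ$ for the polar of $B$, (T4) and
  (T5) give
  \[
    \E\norm{H\Theta g'}_B=w(\Theta^\top H^\top B^\circ)
    \le\norm\Theta_2\,\E\norm{Hg}_B\le C\norm\Theta_2\ln r.
  \]
  By~\eqref{eq:H}, the function $g'\mapsto\norm{H\Theta g'}_B$ is
  $\norm\Theta_2$-Lipschitz. So, by Gaussian concentration, with probability at
  least $1-r^{-2}$ we have $\norm{H\Theta g'}_B\lesssim\sqrt d$ and
  $\norm{g'}_2\ge\sqrt q/2$. By a union bound over the at most $2r$ indices $i$,
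  some $O$ satisfies
  \[
    \norm{Yv_i}_B\lesssim\sqrt{j/r}\,\sqrt{d/q}\lesssim1\qquad\text{for all }i.
  \]
  The columns of $\widehat R+YV^\top$ then have $B$-norm $\lesssim1$. Rescaling
  the basis completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
  If $s>r/(8L^{11})$, then $s>r^{2/3}$, and Lemma~\ref{lem:vol} with $j=s$
  suffices. Otherwise, apply Proposition~\ref{prop:elim} with
  $s_1:=\max\{s,\lfloor r^{2/3}\rfloor\}$. It gives a $\kappa$-flat frame $R$
  with excess $j>s_1/2$, so that
  $\norm\cdot_{(s)}\le\sqrt2\,\norm\cdot_{(j)}$. If the frame is wide,
  Proposition~\ref{prop:wide} gives the required matrix, with $k=r$. If not,
  then $j\le s_1$. In that case, for $s>r^{2/3}$ we take $R/\kappa$, and for
  $s\le r^{2/3}$ we apply Proposition~\ref{prop:small}.
\end{proof}

\section{Consequences and limits}\label{sec:cons}

\subsection{Any number of vertices}

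\begin{coro}\label{cor:ball}
  For $r\ge3$, every convex body $B=-B$ in $\R^r$, and every $k\ge r+1$,
  \[
    \rho_k(B)\le(\ln r)^C\rho_k(\Ball^r).
  \]
\end{coro}

\begin{proof}
  For $k\le2r$, combine Theorem~\ref{thm:main} with~\eqref{eq:ball}. For every
  $k$, a polytope in $\Ball^r$ with $k$ vertices has Gaussian width at most
  $\sqrt{2\ln k}$. Hence
  $\rho_k(\Ball^r)\ge\max\{1,C^{-1}\sqrt{r/\ln k}\}$. For $2r<k<4r$, the claim
  now follows from Theorem~\ref{thm:main} with $s=r$.

  For $k\ge4r$, we follow \cite{Barvinok}. Let
  $m:=\lfloor\ln(k/4)/\ln r\rfloor\ge1$. The tensors $x^{\otimes m}$, $x\in B$,
  span a space of dimension $d=\binom{r+m-1}m\le r^m$. By Lemma~\ref{lem:vol},
  there are $x_1,\ldots,x_{2d}\in B$ whose $m$-th tensor powers represent every
  such tensor with coefficients of $\ell_1$-norm at most $\sqrt{2d}$. Therefore
  $|\langle y,x\rangle|^m\le\sqrt{2d}\max_i|\langle y,x_i\rangle|^m$ for all
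  $y\in\R^r$ and $x\in B$. The polytope $\conv\{\pm x_i\}$ has at most $4d\le k$
  vertices, and it shows that
  \[
    \rho_k(B)\le(2d)^{1/(2m)}\le C\sqrt{1+r/m}
    \lesssim\max\{1,\sqrt{r/\ln k}\}.\qedhere
  \]
\end{proof}

\subsection{Least squares with aggregated variables}

Let $A\in\R^{m\times n}$. For $b\in\R^m$, let
$\mu(b):=\min\{\norm x_1:Ax=AA^\dagger b\}$ be the least $\ell_1$-norm of a
least-squares solution. Call $W\in\R^{n\times k}$ an \emph{aggregation} if each
of its columns has $\ell_1$-norm at most $1$. The substitution $x=Wy$ leaves
$k$ variables, and $\norm x_1\le\norm y_1$. A support in the sense of \cite{FL}
is the special case in which the columns of $W$ are standard unit vectors.
Recall that $H$ is an \emph{ah-symmetric reflexive generalized inverse} of $A$
if $AHA=A$, $HAH=H$, and $AH$ is symmetric.

\begin{coro}\label{cor:ls}
  Let $A$ have rank $r\ge3$, and let $1\le s\le r$.
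  \begin{enumerate}
  \item There is an aggregation $W$ with at most $r+s$ columns such that every
    $b$ has a least-squares solution $Wy$ with
    \[
      y\ge0,\qquad\norm y_1\le(\ln r)^C\frac r{\sqrt s}\,\mu(b).
    \]
    For some $A$ of rank $r$, no such aggregation achieves a factor smaller
    than $C^{-1}r/\sqrt s$.
  \item There are an aggregation $W$ with at most $r+s$ columns and an
    ah-symmetric reflexive generalized inverse $H$ of $AW$ such that, for every
    $b$, the vector $WHb$ is a least-squares solution and
    $\norm{Hb}_{(s)}\le(\ln r)^C\mu(b)$. If $s\le r^{2/3}$, then $r$ columns
    suffice.
  \end{enumerate}
\end{coro}

\begin{proof}
  Let $B:=\{Ax:\norm x_1\le1\}$, a symmetric convex body in the range of $A$.
  Then $\mu(b)=\norm{AA^\dagger b}_B$, and every matrix with columns in $B$ is
  $AW$ for some aggregation $W$. The upper bound in the first part is therefore
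  Theorem~\ref{thm:main}.

  For the lower bound, let the columns of $A$ form a $\frac12$-net of the unit
  sphere of $\R^r$, so that $\frac12\Ball^r\subseteq B\subseteq\Ball^r$. If $W$
  achieves the factor $\rho$, then the columns of $AW$ span $\R^r$ positively.
  Their convex hull $P$ thus contains $0$, and
  $P\subseteq\Ball^r\subseteq2\rho P$. Now use~\eqref{eq:ball}.

  For the second part, take $AW$ from Theorem~\ref{thm:flat} and put
  $H:=(AW)^\dagger$. Since $AW$ and $A$ have the same range, $AWH=AA^\dagger$
  and $Hb=HAA^\dagger b$.
\end{proof}

\begin{exam}\label{ex:select}
  Neither part holds if $W$ may only select signed columns of $A$. For the
  first part, take $A=I_r$: all $2r$ signed columns are needed to span $\R^r$
  positively. For the second, let $A$ be the direct sum of $s+1$ copies of
  $[\,I_s\ \ {-\mathbf 1}\,]$, so that $r=s(s+1)$ and $n=r+s+1$. A spanning
  selection of at most $r+s$ columns, even with repetitions, takes exactly $s$
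  columns from some block. The remaining column of that block is minus the sum
  of the other $s$. So every representation $c$ of it has
  $\norm c_{(s)}\ge\sqrt s$, which is of order $r^{1/4}$.
\end{exam}

\section{Concluding remarks}\label{sec:concl}

The rate $r/\sqrt s$, which volume maximization gives for $r+s$ signed columns,
also holds up to logarithmic factors for $r+s$ vertices in an arbitrary
symmetric convex body. The Euclidean ball shows that this rate cannot be
improved.

The logarithmic gap remains. When $s$ is bounded or proportional to $r$, the
elementary bounds of Section~\ref{sec:red} already match~\eqref{eq:ball} up to
a constant. We do not know whether $\rho_{r+s}(B)=O(r/\sqrt s)$ holds in
between. Our method cannot show this, because it needs a growing number of
spare coefficients for each coordinate that it rotates.

We have also not addressed computation. The constants make the construction
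impractical, and it would be useful to have a local search, as simple as the
one in \cite{FL}, with the guarantee of Theorem~\ref{thm:flat}. By
Example~\ref{ex:select}, its moves would have to combine columns as well as
exchange them.

\section*{Declaration on the use of AI}
This paper, including its proofs, was produced by Claude.

\end{document}
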